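# Learning assignments with dependent payoffs at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who repeatedly assigns $N$ jobs to $N$ servers and observes the payoff of every pair it uses. Payoffs within a round may depend on each other in an arbitrary, unknown way. The best known regret bound for this semi-bandit problem is $O(N^3\ln(T)/\Delta)$, where $\Delta$ is the smallest suboptimality gap, while the best known lower bound is $\Omega(N^2\ln(T)/\Delta)$. We close this gap with a polynomial-time algorithm whose regret is $O(N^2\ln(T)/\Delta)$ as $T\to\infty$. More generally, for actions consisting of at most $K$ out of $d$ items, we replace the classical factor $dK$ by $d+rK$, where $r$ is at most the size of a basis of the underlying linear program. The algorithm explores by randomizing over sparse fractional solutions of this program. We also show that the worst-case regret of the standard algorithm CombUCB1 on assignments is of order $N^2\ln(N)\ln(T)/\Delta$.

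## 1 Introduction

Assigning jobs to servers, users to radio channels, or advertisements to slots are recurring decisions whose payoffs must often be learned from experience. Payoffs obtained at the same time are rarely independent. Congestion, interference and shifts in demand affect many pairs at once, and the learner does not know how.

In this paper, we determine what such dependence costs. The standard model is the stochastic combinatorial semi-bandit [2], in which an action consists of at most $K$ out of $d$ items. Kveton et al. [4] proved that the regret is $O(dK\ln(T)/\Delta)$ under any dependence, and that this is tight when the actions are disjoint. For $N\times N$ assignments their bound has a factor $N^3$, whereas the known lower bound has a factor $N^2$ [5]. To our knowledge, every later improvement of the exponent requires independent or weakly correlated payoffs. We show that $N^2$ is the correct order without any such requirement.

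Our starting point is the work of van Kempen, Sanders, Sloothaak and Wolf [1] on routing in skill-based queues. They learn by running, episode by episode, basic feasible solutions of a transport linear program (LP). These solutions are forests and therefore use few lines. They then charge the regret to individual lines through the dual LP. We carry both ideas over to dependent payoffs.

*How dependence complicates learning.*
The estimation errors of items that are always observed together can add up instead of averaging out. The learner cannot always prevent this. If the only near-optimal alternative to the best assignment is one long alternating cycle, then the edges of that cycle can only be explored cheaply together.

*How sparse solutions limit the damage.*
Only the constraints of the LP can force items to appear together, and a basis has few of them. We write an exploration plan as a random mixture of sparse plans, each of which has total inclusion weight $O(r)$ on average. The inclusion weights of different items behave as if they were uncorrelated. The factor $K$ is then paid for $O(r)$ items instead of $d$.

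*How duality prices exploration.*
The optimality conditions of a regularized LP attach a price to each item. The prices along an action add up to at most roughly its gap, and they also bound the error with which its payoff is estimated.

### 1.1 Main contributions

**Regret upper bound.** Theorem 2 shows that Algorithm 1 has regret $O((d+rK)\ln(T)/\Delta)$, plus a term that does not depend on $T$. The parameter $r\le d$ is defined in Section 2.2. The optimal action need not be unique. The table gives the order of the coefficient of $\ln(T)/\Delta$ under arbitrary dependence.

| Actions | Best previous bound [4] | Theorem 2 |
|---|---|---|
| $N\times N$ assignments | $N^3$ | $N^2$ |
| $I\times J$ assignments, $I\le J$ | $I^2J$ | $IJ$ |
| Perfect matchings of a graph $(V,E)$ | $\lvert E\rvert\lvert V\rvert$ | $\lvert V\rvert^2$ |
| Intersection of two matroids | $dK$ | $d+K^2$ |
| Source–sink paths in an acyclic digraph $(V,E)$ | $\lvert E\rvert K$ | $\lvert E\rvert+\lvert V\rvert K$ |

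**Optimality.** For assignments, Theorem 2 matches the lower bound in Theorem 1 up to an absolute constant. That lower bound uses independent payoffs. Dependence therefore does not change the worst-case order of the regret.

**Sharp analysis of CombUCB1.** Theorem 3 shows that CombUCB1 has regret $O(N^2\ln(N)\ln(T)/\Delta+N^3)$ on assignments at every horizon. It also shows that the factor $\ln N$ cannot be removed for that algorithm.

### 1.2 Related literature

Gai et al. [2] proposed the upper confidence bound algorithm now called CombUCB1. Its analysis was improved to $O(dK^2\ln(T)/\Delta)$ in [3] and to $O(dK\ln(T)/\Delta)$ in [4]. For a single matroid the factor $K$ disappears [11].

For independent payoffs, $K$ can be replaced by $\sqrt K$ [5], by $\ln^2K$ [6], and by $\ln K$ [7]. Asymptotically optimal strategies for independent Gaussian payoffs are studied in [8]. Covariance-dependent bounds appear in [6, 9, 10]. They do not improve on the order in [4] when all payoffs have a constant positive correlation. The dependent lower-bound instance of [4] has disjoint actions, so it leaves open the case of assignments, whose actions overlap heavily.

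The paper [1] considers queueing constraints and independent payoffs, and its upper bound grows with the number of basic feasible solutions. It does not consider the question studied here.

Several of our tools have precedents.

- Episodes built on an experimental design that trades regret against variance are used in [12, 13]. Our induction on estimated gaps follows that pattern.
- Square-root regularizers are used for semi-bandits in [14].
- The random walk in Lemma 3 is a variant of the discrepancy-based rounding methods of [15, 16, 17].
- Averaging over a multiplicative reweighting sequence, as in Lemma 4, resembles the John ellipsoid algorithm of [18].

The main new ingredient is the exploration design of Lemma 5, whose variance is of order $d+rK$ under any dependence.

### 1.3 Outline

Section 2 gives the model and Section 3 the lower bound. Section 4 presents the algorithm and its guarantee. Section 5 treats CombUCB1. The proofs are in the appendices.

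## 2 Model description

### 2.1 Actions and payoffs

There are $d$ items and a known set of actions $\mathcal X\subseteq\{0,1\}^d$. We identify an action with its set of items, and let $K\ge1$ be the largest size of an action. The payoff vectors $Y_1,Y_2,\dots\in[0,1]^d$ are i.i.d. with unknown mean $\theta$. We make no assumption on the joint law of the coordinates of $Y_t$.

In round $t$ the learner chooses $x_t\in\mathcal X$, earns $x_t\cdot Y_t$, and observes $Y_{t,e}$ for $e\in x_t$. In the *$I\times J$ assignment problem*, with $I\le J$, the items are the pairs $(ij)$ and an action assigns the $I$ jobs to distinct servers.

We write $a\circ b$ for the coordinatewise product. For a set of items $S$, we write $\mathbb R^S$ for the vectors that vanish outside $S$.

### 2.2 The linear program and its faces

The best action solves $\max\{\theta\cdot x:x\in P\}$, where $P=\operatorname{conv}\mathcal X$. For a face $F$ of $P$, let $\operatorname{supp}F$ be the set of items used by some action in $F$. We define the *face rank*

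$$
r:=\max_{F\neq\emptyset}\bigl(|\operatorname{supp}F|-\dim F\bigr),
$$

where the maximum is over all faces, including $P$. Note that $K\le r\le d$. Any upper bound on $r$ may be used in its place below. Lemma 1 is proven in Appendix C.1.

**Lemma 1.**

1. *If $P=\{x\ge0:Ax\le b\}$, then $r\le\operatorname{rank}A$. In particular, $r\le I+J$ for assignments, and $r\le|V|$ for source–sink paths in an acyclic digraph $(V,E)$.*
2. *For the perfect matchings of any graph $(V,E)$, we have $r\le2|V|$.*
3. *For the common independent sets or common bases of two matroids, we have $r\le2K$.*

### 2.3 Regret formulation

The gap of an action is $\Delta_x:=\max_{y\in\mathcal X}\theta\cdot(y-x)$. We assume that some gap is positive and let $\Delta$ be the smallest positive gap. The regret is

$$
R(T):=\mathbb E\sum_{t=1}^T\Delta_{x_t}.
$$

A policy is *consistent* if $R(T)=o(T^a)$ for every $a>0$ and every payoff law.

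## 3 Regret lower bound

A lower bound of the following order is known [5]. Appendix A gives a short proof by changing one line at a time, as in [1].

**Theorem 1.** *Let $I\le J$, $J\ge2$ and $0<\Delta\le1/2$. There is an $I\times J$ assignment problem with independent Bernoulli payoffs and smallest gap $\Delta$ on which every consistent policy satisfies*

$$
\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{I(J-1)}{11\Delta}.
$$

For general action sets, both terms of $d+rK$ are needed. Suppose that $\mathcal X$ consists of $r/K$ disjoint actions of size $K$, so that its face rank is at most $r$. By [4, Proposition 1], there are dependent payoffs for which the limit inferior above is at least $(r-K)K/(4\Delta)$. The same proposition, applied to $d$ singletons, gives $(d-1)/(4\Delta)$ for $\Delta<1/2$.

## 4 Adaptive assignment policy

### 4.1 Description of the algorithm

Algorithm 1 works in episodes. It maintains a face $F_k$ of candidate actions and halves its target accuracy $\varepsilon_k$ after each episode.

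**Algorithm 1 (Sparse-plan elimination).** Given the horizon $T$, set $L=\ln(2|\mathcal X|T^2)$, $F_1=P$ and $\hat\theta^0=0$. For $k=1,2,\dots$, until $T$ rounds have been played:

1. If $F_k$ is a single action, play it in all remaining rounds.
2. Set $\varepsilon_k=2^{1-k}K$ and $H_k=2^{15}(d+7rK)L/\varepsilon_k^2$.
3. Run Algorithm 2 on $(F_k,\hat\theta^{k-1},\varepsilon_k)$. It returns a list of probabilities $\nu_a$, actions $x^a$ and weight vectors $w^a$.
4. Play each $x^a$ exactly $\lceil\nu_aH_k\rceil$ times. Let $\bar Y^a$ be the average payoff vector over these rounds.
5. Set $\hat\theta^k=\sum_a\nu_a\,w^a\circ\bar Y^a$.
6. Let $F_{k+1}$ be the smallest face of $F_k$ containing all actions $x\in F_k$ with $\max_{y\in F_k}\hat\theta^k\cdot(y-x)\le\varepsilon_k/2$.

The vector $w^a$ vanishes outside $x^a$, so line 5 uses only observed payoffs.

The input of Algorithm 2 is a face $F$, a payoff estimate $c$ and an accuracy $\varepsilon>0$. For such an input we write

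$$
S=\operatorname{supp}F,\qquad g(x)=\max_{y\in F}c\cdot(y-x),\qquad n=\frac{d+7rK}{\varepsilon^2}.
$$

For $q\in(0,1]^S$, we consider the regularized program

$$
\max_{p\in F}\ \ c\cdot p+\sum_{e\in S}\Bigl(2\sqrt{\frac{q_ep_e}{n}}+\frac{\ln p_e}{\varepsilon n}\Bigr).\tag{1}
$$

Here $p_e$ is the frequency with which item $e$ will be played. One may think of $q_e$ as the probability that $e$ is included in a sparse plan.

**Algorithm 2 (Exploration design).** Set $M=2\lceil\log_2(2d)\rceil$ and $q^1_e=1/d$ for $e\in S$.

1. For $j=1,\dots,M$:
   - Let $p^j$ solve (1) with $q=q^j$.
   - Let $z^j$ be the random vector that Lemma 3 below provides for $(p^j,q^j)$.
   - Set $f^j_e=\mathbb E[z^j_e(1-z^j_e)]$ and $q^{j+1}_e=\min\{1,\ q^j_e/2+3f^j_e\}$.
2. Define a random action $x\in F$ as follows. Draw $j$ uniformly from $\{1,\dots,M\}$, and draw $z$ with the law of $z^j$. Then draw $x$ with conditional mean $(p^j_ez_e/q^j_e)_{e\in S}$, which is a point of $F$.
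3. For $e\in S$, set $u_e=x_e\sqrt{z_e}/p^j_e$ and $w_e=u_e/\mathbb Eu_e$.
4. Use Carathéodory's theorem to reduce the law of $(x,w)$ to at most $(d+1)^2$ atoms, preserving $\mathbb Ew$, $\mathbb E[ww^\top]$ and $\mathbb Eg(x)$. Return the atoms and their probabilities.

### 4.2 Regret upper bound

**Theorem 2.** *For every action set, every payoff law on $[0,1]^d$ and every $T$, Algorithm 1 satisfies*

$$
R(T)\le2^{20}\,\frac{(d+7rK)\ln(2|\mathcal X|T^2)}{\Delta}+K(d+1)^2\Bigl(3+\log_2\frac K\Delta\Bigr).
$$

*If it is restarted with horizons $2^{2^i}$, $i=0,1,\dots$, the resulting policy needs no horizon and satisfies*

$$
\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le2^{23}\,\frac{d+7rK}{\Delta}.
$$

For assignments, $d+7rK\le15IJ$ by Lemma 1. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Let $I\le J$, $J\ge2$ and $0<\Delta\le1/2$. For the $I\times J$ assignment problem,*

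$$
\inf_{\text{consistent policies}}\ \ \sup_{\text{payoff laws with smallest gap }\Delta}\ \ \limsup_{T\to\infty}\frac{R(T)}{\ln T}=\Theta\Bigl(\frac{IJ}{\Delta}\Bigr),
$$

*with absolute implied constants.*

### 4.3 Proof outline

The proof has four steps. The lemmas are proven in Appendix C, and the argument is completed in Appendix B.

#### Step 1. Pricing the items

The gradient of the regularizer in (1) plays the role that the reduced costs play in [1].

**Lemma 2.** *Suppose that $\sum_eq_e\le7r$ and that $p$ solves (1). Then $p_e>0$ for $e\in S$, $g(p)\le2\varepsilon$, and every action $y\in F$ satisfies*

$$
\sum_{e\in y}\Bigl(\sqrt{\frac{q_e}{np_e}}+\frac1{\varepsilon np_e}\Bigr)\le g(y)+2\varepsilon.
$$

#### Step 2. Splitting a plan into sparse plans

We would like to keep each item independently with probability $q_e$ and divide its frequency by $q_e$. This would violate the constraints of the LP. The next lemma respects them, at the price of leaving some fractional mass.

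**Lemma 3.** *Let $p\in F$ be positive on $S$, and let $q\in(0,1]^S$. There is a finitely supported random vector $z\in[0,1]^S$ such that $(p_ez_e/q_e)_{e\in S}\in F$ always, and*

$$
\mathbb Ez=q,\qquad\operatorname{Cov}(z)\preceq3\operatorname{diag}(q),\qquad\sum_e\mathbb E[z_e(1-z_e)]\le\frac1{20}\sum_eq_e+\frac{3r}4.
$$

#### Step 3. Making the split work for every item

Lemma 3 controls only the total fractional mass, so some items may be rounded poorly. Algorithm 2 raises $q_e$ for those items. Call an index $j$ *good for $e$* if $f^j_e\le q^j_e/2$.

**Lemma 4.** *We have $\sum_eq^j_e\le7r$ for every $j$. For every $e\in S$, at least $M/4$ of the indices $1,\dots,M$ are good for $e$.*

#### Step 4. Bounding the variance and the regret

The first three steps give the following guarantee for the design.

**Lemma 5.** *The output $(x,w)$ of Algorithm 2 satisfies $w\ge0$, $w_e=0$ for $e\notin x$, and $\mathbb Ew_e=1$ for $e\in S$. Moreover,*

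$$
\mathbb Eg(x)\le2\varepsilon,\qquad\mathbb E[(w\cdot y)^2]\le160\,n\,(g(y)+2\varepsilon)^2\quad\text{for every action }y\in F.
$$

One round contributes a multiple of $\sum_{e\in y}w_eY_{t,e}$ to the estimated payoff of $y$. This sum lies in $[0,w\cdot y]$, whatever the dependence between the payoffs. Hoeffding's inequality across rounds therefore controls the estimation error, and an induction over the episodes yields Theorem 2.

### 4.4 Discussion

#### 4.4.1 Computation

Suppose that $P$ is given by explicit equalities and inequalities whose slacks take only the values 0 and 1 on $\mathcal X$. This holds for assignments and for paths in acyclic digraphs. Each episode can then be prepared with polynomially many real arithmetic operations.

- Program (1) need only be solved approximately, as noted in Appendix C.2. Its objective is strongly concave and Lemma 2 bounds its solution away from zero, so standard convex optimization applies.
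- The walk in Lemma 3 has at most $3d^2$ steps, each consisting of linear algebra and a ratio test. Its law can be kept on $O(d^2)$ atoms, as noted in Appendix C.3.
- A point of $F$ can be written as a convex combination of at most $d+1$ actions by the usual Carathéodory procedure.
- Line 6 of Algorithm 1 needs one LP per inequality. Maximizing $\hat\theta^k$ over the face on which its slack equals 1 decides whether some retained action leaves it slack.

The regret bound itself does not require such a description of $P$.

#### 4.4.2 Short horizons

We have not optimized the constants, and they are large. For $N\times N$ assignments, the terms of Theorem 2 that do not depend on $T$ are $O(N^3\ln(N)/\Delta+N^5\ln(2N/\Delta))$. Our optimality claim is thus about the coefficient of $\ln T$. The next section gives a bound that loses a factor $\ln N$ but has smaller constants and a smaller additive term.

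## 5 Comparison with CombUCB1

Let $T_e(t)$ be the number of observations of item $e$ in the first $t$ rounds. After observing every item once, CombUCB1 [4] plays in round $t$ an action that maximizes the sum of its items' indices. The index of $e$ is its empirical mean plus

$$
b_e(t)=\sqrt{1.5\ln(t-1)/T_e(t-1)}.
$$

Consider the $N\times N$ assignment problem with $N\ge2$, and write $h_N=\sum_{k=1}^{N-1}1/k$. Its dual LP has many optimal solutions. Lemma 6 selects one for which few reduced costs are small.

**Lemma 6.** *Suppose that the optimal assignment $x^*$ is unique. There are numbers $\phi_e>0$, $e\notin x^*$, such that*

$$
\Delta_x=\sum_{e\in x\setminus x^*}\phi_e\quad\text{for all }x\in\mathcal X,\qquad\sum_{e\notin x^*}\frac1{\phi_e}\le\frac{N^2h_N}{\Delta}.
$$

**Theorem 3.** *For every payoff law with a unique optimal assignment and every $T$, CombUCB1 satisfies*

$$
R(T)\le\frac{24N^2h_N\ln T}{\Delta}+5N^3.
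$$

*For every $\Delta\in(0,1]$, there is such a law with smallest gap $\Delta$ on which CombUCB1 satisfies*

$$
\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{3N^2h_N}{2\Delta}.
$$

The proofs are in Appendices C.6 and C.7. Thus CombUCB1 performs much better on assignments than its previous analysis suggests, but it does not attain the order in Corollary 1.

## Appendix A. Proof of Theorem 1

Let $\theta_{ii}=1/2$. For $j\ne i$, let $\theta_{ij}=1/2-\phi_{ij}$, where $\phi_{ij}=\Delta/2$ if $j\le I$ and $\phi_{ij}=\Delta$ if $j>I$. A suboptimal assignment uses a server $j>I$ or at least two off-diagonal pairs. The smallest gap is therefore $\Delta$, and

$$
R(T)=\sum_{i\ne j}\phi_{ij}\,\mathbb E\,T_{ij}(T).\tag{2}
$$

Fix an off-diagonal pair $e$. It belongs to an assignment with gap exactly $\Delta$. For small $\eta>0$, let $\theta'$ be obtained from $\theta$ by raising $\theta_e$ by $\Delta+\eta$.

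Under $\theta$, a round that uses $e$ costs at least $\Delta$. Under $\theta'$, a round that does not use $e$ costs at least $\eta$. Consistency and Markov's inequality give, for every $a>0$,

$$
\mathbb P_\theta(T_e(T)>T/2)+\mathbb P_{\theta'}(T_e(T)\le T/2)=o(T^{a-1}).
$$

By the Bretagnolle–Huber inequality and the chain rule for relative entropy [20], the left side is at least

$$
\tfrac12\exp\bigl(-\mathbb E_\theta T_e(T)\operatorname{kl}(\theta_e,\theta'_e)\bigr),
$$

where $\operatorname{kl}$ is the Bernoulli relative entropy. We now take logarithms and let $T\to\infty$, followed by $a\downarrow0$ and $\eta\downarrow0$. Since $\operatorname{kl}(\alpha,\beta)\le(\alpha-\beta)^2/(\beta(1-\beta))$ and $\theta_e+\Delta\in[1/2,3/4]$, we obtain

$$
\liminf_{T\to\infty}\frac{\mathbb E_\theta T_e(T)}{\ln T}\ge\frac3{16\Delta^2}.
$$

There are $I(J-1)$ off-diagonal pairs, each with $\phi_e\ge\Delta/2$. The theorem follows from (2) and $3/32>1/11$. ∎

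## Appendix B. Proof of Theorem 2

Write $g_k(x)=\max_{y\in F_k}\hat\theta^{k-1}\cdot(y-x)$ and $n_k=(d+7rK)/\varepsilon_k^2$. For the analysis, we let the last episode run to completion.

*Concentration.* Condition on the history before episode $k$, and fix an action $y\in F_k$. Let $N_a=\lceil\nu_aH_k\rceil$. Since $\mathbb Ew_e=1$, the estimate $\hat\theta^k\cdot y$ has mean $\theta\cdot y$. It is a sum of independent terms, one for each round. The term of a round belonging to atom $a$ lies in $[0,\nu_a(w^a\cdot y)/N_a]$. By Lemma 5, the squared lengths of these intervals sum to

$$
\sum_a\frac{\nu_a^2(w^a\cdot y)^2}{N_a}\le\frac{\mathbb E[(w\cdot y)^2]}{H_k}\le\frac{160\,n_k\,(g_k(y)+2\varepsilon_k)^2}{H_k}.
$$

Hoeffding's inequality shows that

$$
|(\hat\theta^k-\theta)\cdot y|\le\frac{g_k(y)+2\varepsilon_k}{16}\tag{3}
$$

fails with probability at most $2\exp(-H_k/(20480\,n_k))\le2e^{-L}$.

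At most $T$ episodes start. Hence (3) holds for all of them and all actions $y\in F_k$ with probability at least $1-1/T$. The complementary event contributes at most $K$ to the regret. We assume (3) from now on.

*Induction over the episodes.* We claim that $F_k$ contains all optimal actions, and that every action $x\in F_k$ satisfies

$$
\Delta_x\le2g_k(x)+\varepsilon_k,\qquad g_k(x)\le2\Delta_x+\varepsilon_k.\tag{4}
$$

This holds for $k=1$, since $g_1=0$ and $\varepsilon_1=K$. Suppose that it holds for $k$. By (3) and (4), every action $y\in F_k$ satisfies

$$
|(\hat\theta^k-\theta)\cdot y|\le\frac{\Delta_y}8+\frac{3\varepsilon_k}{16}.
$$

Because $F_k$ contains an optimal action, $\max_{y\in F_k}\hat\theta^k\cdot y$ is within $3\varepsilon_k/16$ of the optimal mean payoff. Thus $\hat g(x):=\max_{y\in F_k}\hat\theta^k\cdot(y-x)$ satisfies $|\hat g(x)-\Delta_x|\le\Delta_x/8+3\varepsilon_k/8$. In terms of $\varepsilon_{k+1}=\varepsilon_k/2$, this gives

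$$
\hat g(x)\le\tfrac98\Delta_x+\tfrac34\varepsilon_{k+1},\qquad\Delta_x\le\tfrac87\hat g(x)+\tfrac67\varepsilon_{k+1}.\tag{5}
$$

By the first inequality, line 6 retains every optimal action. It also retains the maximizers of $\hat\theta^k$, so $g_{k+1}=\hat g$ on $F_{k+1}$. Now (5) implies (4) for $k+1$.

*Summing the regret.* By the second inequality in (5), an action that passes the test in line 6 has gap at most $\varepsilon_k$. Let $k^*$ be the first $k$ with $\varepsilon_k<\Delta$. In episode $k^*$, only optimal actions pass the test. The optimal actions are the vertices of a face of $P$, so $F_{k^*+1}$ lies in that face and later rounds have no regret.

By (4) and Lemma 5, the regret in an episode $k\le k^*$ is at most

$$
H_k\sum_a\nu_a\Delta_{x^a}+K(d+1)^2\le5\varepsilon_kH_k+K(d+1)^2.
$$

If line 1 applies instead, the single remaining action is optimal.

Since $\Delta\le K$, we have $\varepsilon_{k^*}\ge\Delta/2$. Consequently $\sum_{k\le k^*}1/\varepsilon_k\le4/\Delta$ and $k^*\le2+\log_2(K/\Delta)$. Summing over $k\le k^*$ and adding $K$ proves the first claim.

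For the restarted policy, $O(\ln\ln T)$ runs start by time $T\ge2$. The last has horizon at most $T^2$, so the logarithms of their horizons sum to at most $4\ln T$. Summing the first claim over the runs proves the second. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Lemma 1

Let $p$ lie in the relative interior of a face $F$, so that $S=\operatorname{supp}F$ is the support of $p$. The directions of $F$ are the vectors in $\mathbb R^S$ annihilated by all constraints that are tight at $p$. Hence $|S|-\dim F$ is the rank of the tight constraints restricted to $S$. Tight nonnegativity constraints vanish on $S$. This proves part 1, where the two examples use the degree constraints and the flow conservation constraints.

For part 2, Edmonds' description of $P$ consists of nonnegativity, degree and odd-cut constraints. By the standard uncrossing lemma [21, 22], the tight degree and cut constraints, restricted to $S$, are spanned by those of a laminar family of vertex sets. Such a family has at most $2|V|$ members.

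For part 3, the polytope of common independent sets is described by nonnegativity and the constraints $x(B)\le\operatorname{rk}(B)$ of the two matroids. Fix one matroid. If $B$ is tight, then so is $B\cap S$. The tight subsets of $S$ are closed under union and intersection, so their indicator vectors are spanned by those of a maximal chain [21]. Along this chain, $p(B)$ is a strictly increasing integer that is at most $K$. Each matroid therefore contributes rank at most $K$. The common bases form a face of this polytope. ∎

### C.2 Proof of Lemma 2

The face $F$ contains a point that is positive on $S$. Because of the logarithmic terms, the maximizer $p$ exists and is positive on $S$. Put

$$
\psi_e=\sqrt{\frac{q_e}{np_e}}+\frac1{\varepsilon np_e}.
$$

First-order optimality gives $(c+\psi)\cdot(y-p)\le0$ for $y\in F$. We use only the weaker inequality $(c+\psi)\cdot(y-p)\le\varepsilon/2$, so an approximate solution that satisfies it is sufficient. It can be rewritten as

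$$
\psi\cdot y+g(p)\le g(y)+\psi\cdot p+\varepsilon/2.
$$

Let $\alpha=7rK/(d+7rK)$. By the Cauchy–Schwarz inequality and $\sum_ep_e\le K$,

$$
\psi\cdot p\le\sqrt{\frac{7rK}n}+\frac d{\varepsilon n}=\varepsilon\bigl(\sqrt\alpha+1-\alpha\bigr)\le\frac{5\varepsilon}4.
$$

Hence $\psi\cdot y+g(p)\le g(y)+2\varepsilon$. Both terms on the left are nonnegative. Dropping $g(p)$ gives the displayed inequality of the lemma. Choosing $y$ with $g(y)=0$ gives $g(p)\le2\varepsilon$. ∎

### C.3 Proof of Lemma 3

Let $m=|S|$ and $s_e=p_e/q_e$. We run a martingale, started at $q$, in the polytope

$$
Z=\{z\in[0,1]^S:s\circ z\in F\}.
$$

*Available directions.* For $z\in Z$, let $G(z)$ be the smallest face of $Z$ containing $z$. Let $W$ be its space of directions, and let $U=\{e:0<z_e<1\}$.

The smallest face of $P$ containing $s\circ z$ has the same support as $z$. By the definition of $r$, its space of directions $W'$ has codimension at most $r$ in $\mathbb R^{\operatorname{supp}z}$. Since

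$$
W=\{v\in\mathbb R^U:s\circ v\in W'\},
$$

the space $W$ has codimension at most $r$ in $\mathbb R^U$.

Let $D=\operatorname{diag}(z_e(1-z_e))$ and $\Phi(z)=\operatorname{tr}D$. Let $\Pi$ be the orthogonal projection onto $\{v\in\mathbb R^U:D^{1/2}v\in W\}$, and let $I_U$ be the orthogonal projection onto $\mathbb R^U$. Then $I_U-\Pi$ is a projection of rank at most $r$, and $D\preceq I_U/4$. The columns $v_1,\dots,v_m$ of $D^{1/2}\Pi$ lie in $W$ and satisfy

$$
\sum_iv_iv_i^\top=D^{1/2}\Pi D^{1/2}\preceq\operatorname{diag}(z),\qquad\|v_i\|^2\le\frac14,\tag{6}
$$

$$
\sum_i\|v_i\|^2=\operatorname{tr}D-\operatorname{tr}\bigl(D(I_U-\Pi)\bigr)\ge\Phi(z)-\frac r4.\tag{7}
$$

*One step.* Choose $i$ uniformly from $\{1,\dots,m\}$, and set

$$
a^\pm=\max\{a\in[0,m^{-1/2}]:z\pm av_i\in Z\}.
$$

Both numbers are positive, because $z$ lies in the relative interior of $G(z)$. Move to $z'=z+a^+v_i$ with probability $a^-/(a^++a^-)$, and to $z'=z-a^-v_i$ otherwise. Given $z$ and $i$, the increment has mean zero and covariance $a^+a^-v_iv_i^\top$.

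Let $z(t)$ be the position after $t$ steps. The vector in the lemma is $z(3m^2)$.

*Mean and covariance.* We have $\mathbb Ez(t)=q$ for all $t$. By (6), the covariance of one step given $z$ is at most $\operatorname{diag}(z)/m^2$. Each step therefore increases the covariance of the position by at most $\operatorname{diag}(q)/m^2$. This proves the first two claims.

*Fractional mass.* Given $z$ and $i$, the expected decrease of $\Phi$ is $a^+a^-\|v_i\|^2$. Since $z'\in G(z)$, the dimension of $G$ never increases. Let $\delta_i\ge0$ be its expected decrease. We claim that

$$
a^+a^-\|v_i\|^2\ge\frac{\|v_i\|^2}m-\frac{\delta_i}{2m}.
$$

This is clear if $a^+=a^-=m^{-1/2}$. Otherwise, the shorter move ends on the relative boundary of $G(z)$ and has probability at least $1/2$. Then $\delta_i\ge1/2$, and the right side is nonpositive by (6).

Let $\kappa_t=\mathbb E\dim G(z(t))$. Averaging over $i$ and $z(t)$ and using (7), we find

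$$
\mathbb E\Phi(z(t+1))-\frac r4\le\Bigl(1-\frac1{m^2}\Bigr)\Bigl(\mathbb E\Phi(z(t))-\frac r4\Bigr)+\frac{\kappa_t-\kappa_{t+1}}{2m}.
$$

The last terms are nonnegative and sum to at most $1/2$. Hence

$$
\mathbb E\Phi(z(3m^2))\le e^{-3}\sum_eq_e+\frac r4+\frac12.
$$

The third claim follows from $e^{-3}<1/20$ and $r\ge1$. ∎

The recursions above involve only $\mathbb Ez(t)$, $\mathbb E[z(t)z(t)^\top]$ and $\kappa_t$. After each step, we may thus reduce the law to $O(d^2)$ atoms that preserve these quantities, without affecting the conclusion.

### C.4 Proof of Lemma 4

We have $\sum_eq^1_e\le1\le7r$. If $\sum_eq^j_e\le7r$, then Lemma 3 gives

$$
\sum_eq^{j+1}_e\le\frac{7r}2+3\Bigl(\frac{7r}{20}+\frac{3r}4\Bigr)=6.8\,r.
$$

This proves the first claim by induction.

Fix $e\in S$. We always have $q^{j+1}_e\ge q^j_e/2$. Suppose that $j$ is not good for $e$. By Jensen's inequality, $q^j_e/2<f^j_e\le q^j_e(1-q^j_e)$, so $q^j_e<1/2$. The update then gives $q^{j+1}_e\ge2q^j_e$.

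If $M_e$ of the $M$ indices are good for $e$, it follows that

$$
1\ge q^{M+1}_e\ge2^{M-2M_e}/d.
$$

Therefore $M_e\ge(M-\log_2d)/2\ge M/4$. ∎

### C.5 Proof of Lemma 5

Line 4 of Algorithm 2 preserves all the claims, so we consider the law before that line. By Lemma 4, Lemma 2 applies to every pair $(p^j,q^j)$. When conditioning on $j$, we omit the superscript.

Given $j$, the action $x$ has mean $p$. Since $g$ is affine, Lemma 2 gives $\mathbb Eg(x)\le2\varepsilon$.

Next, since $z_e\in[0,1]$,

$$
\mathbb E[u_e\mid j]=\frac{\mathbb E[z_e^{3/2}\mid j]}{q_e}\ge\frac{\mathbb E[z_e^2\mid j]}{q_e}=1-\frac{f_e}{q_e}.
$$

This is nonnegative, and it is at least $1/2$ if $j$ is good for $e$. By Lemma 4, $\mathbb Eu_e\ge1/8$. Thus $w_e$ is well defined, has mean 1, and satisfies $0\le w_e\le8u_e$.

Fix an action $y\in F$ and put $\gamma=g(y)+2\varepsilon$. Given $j$ and $z$, the coordinates of $x$ may be arbitrarily dependent. We therefore use Minkowski's inequality, together with $\mathbb E[x_e^2\mid j,z]=p_ez_e/q_e$:

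$$
\mathbb E[(u\cdot y)^2\mid j,z]^{1/2}\le\sum_{e\in y}\frac{\sqrt{z_e}}{p_e}\sqrt{\frac{p_ez_e}{q_e}}=\sum_{e\in y}\frac{z_e}{\sqrt{p_eq_e}}.
$$

The right side is linear in $z$, so Lemma 3 bounds its second moment. Combining that bound with Lemma 2 and $\varepsilon\le\gamma/2$ gives

$$
\mathbb E[(u\cdot y)^2\mid j]\le\Bigl(\sum_{e\in y}\sqrt{\frac{q_e}{p_e}}\Bigr)^2+3\sum_{e\in y}\frac1{p_e}\le n\gamma^2+3\varepsilon n\gamma\le\frac52n\gamma^2.
$$

Averaging over $j$ and using $w\le8u$ yields $\mathbb E[(w\cdot y)^2]\le160n\gamma^2$. ∎

### C.6 Proof of Lemma 6

Relabel the servers so that $x^*$ is the identity. In the complete digraph on $\{1,\dots,N\}$, give the arc $(i,j)$ length $\ell_{ij}=\theta_{ii}-\theta_{ij}$. The gap of an assignment is the total length of the nontrivial cycles of its permutation. Every cycle therefore has length at least $\Delta$.

It follows that the shortest-path distances $\rho_{ij}$ are well defined and satisfy the triangle inequality. Moreover, $\rho_{ii}=0$, and $\rho_{ij}+\rho_{ji}\ge\Delta$ for $i\ne j$. Define

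$$
\pi_j=\frac1{2N}\sum_{s=1}^N(\rho_{sj}-\rho_{js}),\qquad\phi_{ij}=\ell_{ij}+\pi_i-\pi_j.
$$

The potentials $\pi$ cancel around cycles, which proves the formula for $\Delta_x$.

Fix $i$. Since $\ell_{ij}\ge\rho_{ij}$, we have $2N\phi_{ij}\ge\sum_sA_{sj}$, where

$$
A_{sj}=(\rho_{si}+\rho_{ij}-\rho_{sj})+(\rho_{ij}+\rho_{js}-\rho_{is})\ge0.
$$

Let $B$ be a set of $k$ indices different from $i$. In the sum of $A_{sj}$ over $s,j\in B$, the terms $\rho_{js}-\rho_{sj}$ cancel. Hence

$$
\sum_{s,j\in B}A_{sj}=k\sum_{j\in B}(\rho_{ij}+\rho_{ji})\ge k^2\Delta.
$$

The index $s=i$ contributes a further $\sum_{j\in B}(\rho_{ij}+\rho_{ji})\ge k\Delta$. Thus

$$
\sum_{j\in B}\phi_{ij}\ge\frac{k(k+1)\Delta}{2N}.\tag{8}
$$

Order the numbers $\phi_{ij}$, $j\ne i$, as $\alpha_1\le\dots\le\alpha_{N-1}$, and let $\beta_k=k\Delta/N$. By (8), $\alpha_1>0$ and all partial sums of $\alpha_k-\beta_k$ are nonnegative. Convexity of $1/x$ gives

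$$
\sum_k\Bigl(\frac1{\beta_k}-\frac1{\alpha_k}\Bigr)\ge\sum_k\frac{\alpha_k-\beta_k}{\alpha_k^2}.
$$

The right side is nonnegative by summation by parts, because $1/\alpha_k^2$ is nonincreasing. Therefore $\sum_{j\ne i}1/\phi_{ij}\le Nh_N/\Delta$. Summing over $i$ completes the proof. ∎

### C.7 Proof of Theorem 3

*Upper bound.* For a round $t$ after initialization, let $\mathcal E_t$ be the event

$$
0<\Delta_{x_t}\le2\sum_{e\in x_t\setminus x^*}\sqrt{\frac{1.5\ln T}{T_e(t-1)}}.
$$

By [4, Lemma 1],

$$
R(T)\le\mathbb E\sum_{t\le T}\Delta_{x_t}\mathbf 1\{\mathcal E_t\}+\Bigl(\frac{\pi^2}3+1\Bigr)N^3.
$$

Let $A=4\sqrt{1.5\ln T}$. As in the reverse amortization argument of [19], we write $\Delta_{x_t}=2\Delta_{x_t}-\Delta_{x_t}$. On $\mathcal E_t$, Lemma 6 then gives

$$
\Delta_{x_t}\le\sum_{e\in x_t\setminus x^*}\Bigl(\frac A{\sqrt{T_e(t-1)}}-\phi_e\Bigr).
$$

The counter of $e$ increases whenever $e$ is played. The total contribution of $e$ is therefore at most

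$$
\sum_{s\ge1}\Bigl(\frac A{\sqrt s}-\phi_e\Bigr)^+\le\max_{m\ge0}\bigl(2A\sqrt m-\phi_em\bigr)=\frac{24\ln T}{\phi_e}.
$$

The upper bound now follows from Lemma 6.

*Lower bound.* Take the deterministic payoffs

$$
Y_{t,ij}=\theta_{ij}=1-\frac\Delta N\bigl((j-i)\bmod N\bigr).
$$

The identity $x^*$ is the unique optimal assignment, and every other gap is a positive integer multiple of $\Delta$. The cyclic shift by $k\in\{1,\dots,N-1\}$ has gap $k\Delta$.

By the upper bound, only $O(\ln T)$ of the first $T$ rounds are suboptimal. For large $T$, there is thus a round $t\in[T/2,T]$ in which $x^*$ is played. Write $b_e=b_e(t)$ and $\eta=\Delta^{-1}\sum_{e\in x^*}b_e$. The items of $x^*$ have been observed $t-O(\ln T)$ times, so $\eta\to0$ as $T\to\infty$.

The empirical means are exact, and $x^*$ has the largest index in round $t$. Hence

$$
\sum_{e\in x\setminus x^*}b_e\le(1+\eta)\Delta_x\qquad\text{for all }x\in\mathcal X.\tag{9}
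$$

Summing (9) over the actions played before round $t$ gives

$$
(1+\eta)R(T)\ge\sum_{e\notin x^*}b_eT_e(t-1)=1.5\ln(t-1)\sum_{e\notin x^*}\frac1{b_e}.
$$

The $N-1$ cyclic shifts partition the items outside $x^*$. By (9) and the Cauchy–Schwarz inequality, the shift by $k$ contributes at least $N^2/((1+\eta)k\Delta)$ to the last sum. Summing over $k$ and letting $T\to\infty$ proves the lower bound. ∎

## References

[1] S. van Kempen, J. Sanders, F. Sloothaak and M. G. Wolf. Learning payoffs while routing in skill-based queues. arXiv preprint, December 2024.

[2] Y. Gai, B. Krishnamachari and R. Jain. Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations. *IEEE/ACM Transactions on Networking*, 2012.

[3] W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.

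[4] B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015. arXiv:1410.0949.

[5] R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015. arXiv:1502.03475.

[6] R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016.

[7] R. Zhang and R. Combes. Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox. *NeurIPS*, 2024.

[8] T. Cuvelier, R. Combes and E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. *ALT*, 2021. arXiv:2102.07254.

[9] P. Perrault, M. Valko and V. Perchet. Covariance-adapting algorithm for semi-bandits with application to sparse outcomes. *COLT*, 2020.

[10] J. Zhou, P. Gaillard, T. Rahier, H. Zenati and J. Arbel. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. *NeurIPS*, 2024.

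[11] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi and B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. *UAI*, 2014. arXiv:1403.5045.

[12] A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

[13] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

[14] J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019.

[15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *FOCS*, 2012.

[16] N. Bansal and V. Nagarajan. Approximation-friendly discrepancy rounding. *IPCO*, 2016.

[17] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[18] M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

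[19] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.

[20] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[21] L. C. Lau, R. Ravi and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

[22] O. Svensson and J. Tarnawski. The matching problem in general graphs is in quasi-NC. *FOCS*, 2017.
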